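# Fair Facility Location with No Seat to Spare

Claude

*Autonomous unpublished manuscript*

## Abstract

What is lost if no polling place may serve even one voter beyond its capacity? In fair facility location, we open facilities and assign clients so that the worst-off group has a small average cost. Abbasi, Bhaskara and Venkatasubramanian gave constant-factor approximations when capacities are absent or may be slightly exceeded, and left hard capacities open.

We show that with hard capacities, every constant factor is NP-hard. This holds in the Euclidean plane, with uniform capacities, groups of equal size and no opening costs. Unless NP has subexponential-time algorithms, the best ratio attainable in quasi-polynomial time is $\log^2 n/\log\log n$, up to a factor $(\log\log\log n)^{O(1)}$. For fair $k$-median with hard capacities and $m$ groups, even the factor $m^{1-\delta}$ is NP-hard.

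## 1 Introduction

A clustering represents groups equitably if no group is, on average, far from the centers that serve it. Abbasi, Bhaskara and Venkatasubramanian [ABV] developed this notion with polling places in mind. Since a nearby polling place is of little use when it is overcrowded, they also gave each facility a capacity $U$. Their algorithm achieves a constant factor by allowing loads of about $(1+\epsilon)U$, and they ask what happens without this slack.

There is reason to expect that the slack can be removed. With one group, hard capacities admit a constant factor [ASS]. With many groups and no capacities, the factor is at most 4 [ABV].

The combination behaves differently. Picture a road lined with full polling places, with one voter too many at one end and an empty seat at the other. A fair way to use that seat is to move one voter from each place to the next. Choosing the road then imposes a cost on all the groups that live along it. In a network of roads, these choices encode a hard path problem.

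### 1.1 Our contributions

Let $n$ be the number of clients and locations, and $m$ the number of groups.

- **Facility location (Theorem 4).** For every fixed capacity $U$, no constant factor is possible unless P = NP. Unless NP has subexponential-time algorithms, even quasi-polynomial time does not suffice for the ratio
$$\frac{\log^2 n}{\log\log n\,(\log\log\log n)^{c}},$$
where $c$ is an absolute constant.
- **A nearly matching algorithm (Theorem 9).** The ratio $O(\log^2 n/\log\log n)$ is attainable in quasi-polynomial time, with arbitrary opening costs and non-uniform hard capacities.
- **$k$-median (Theorem 3).** With capacity 3, the factor $m^{1-\delta}$ is NP-hard for every $\delta>0$.

The transition is abrupt: on our hard facility location instances, one extra seat per facility allows a 3-approximation (Observation 2).

### 1.2 Related Work

The min-max group objective was proposed in [ABV] and by Ghadiri, Samadi and Vempala [GSV]. Without capacities, fair $k$-median has an $O(\log m/\log\log m)$-approximation [MV], matching a lower bound of Bhattacharya et al. [BCMN]. That lower bound relies on the limit of $k$ centers. We know of no earlier superconstant lower bound for fair facility location with hard capacities. Hardness results for capacitated fair-range clustering [GT] concern a different requirement, namely quotas on the centers.

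The closest technical work concerns shortest paths with vector costs. Kasperski and Zieliński [KZ] proved nearly logarithmic hardness for this problem and for non-metric min-max assignment. Carlson, Makarychev and Mosenzon [CMM] raised the bound for paths to $\Omega(\log^2 n/(\log\log n)^4)$. Section 4.2 follows their tensoring argument. We save almost three factors of $\log\log n$ by using a richer family of cost vectors and the PCP of [DHK].

Li, Xu and Zhang [LXZ] gave a quasi-polynomial $O(\log n\log m)$-approximation for paths with $m$ cost coordinates. Makarychev, Ovsiankin and Tani [MOT] treated $\ell_p$ norms, including a $\log\log n$ saving at the price of more time. Our algorithm must also handle opening costs and many augmenting paths that compete for seats.

## 2 Fair Clustering with Hard Capacities

The clients $X$ are partitioned into groups $X_1,\dots,X_m$. The clients and the locations $\mathcal L$ lie in a metric space with distance $d$, and several of them may share a point. Location $v$ has an opening cost $f_v\ge0$ and an integer capacity $U_v$. We write $n=|X|+|\mathcal L|$.

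**Definition 1.** A solution is a set $S\subseteq\mathcal L$ and an assignment $g:X\to S$ with $|g^{-1}(v)|\le U_v$ for all $v\in S$. *Capacitated fair facility location* [ABV] minimizes
$$\frac1{|X|}\sum_{v\in S}f_v+\max_i\frac1{|X_i|}\sum_{u\in X_i}d(u,g(u)).$$
In *capacitated fair $k$-median*, $\mathcal L=X$, there are no opening costs, and we require $|S|\le k$.

We consider only feasible instances, and denote the optimum by $\mathrm{Opt}$.

### 2.1 Fairness with one extra seat

We first record what a small amount of slack buys. The proof is a standard iterative relaxation, as in [KLS].

**Observation 2.** If all opening costs are zero, then for facility location we can find in polynomial time an assignment of cost at most $3\,\mathrm{Opt}$ in which each $v$ serves at most $U_v+1$ clients.

*Proof.* Put $a_{uv}=d(u,v)/|X_i|$ for $u\in X_i$. Find the least $\tau$ for which the following system is feasible, with variables $z_{uv}\ge0$ only for pairs with $a_{uv}\le\tau$:
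$$\sum_v z_{uv}=1\ \ \forall u,\qquad \sum_u z_{uv}\le U_v\ \ \forall v,\qquad \sum_{u\in X_i}\sum_v a_{uv}z_{uv}\le\tau\ \ \forall i.$$
This takes one linear program for each distinct value $a_{uv}$, and $\tau\le\mathrm{Opt}$.

Repeatedly move to a vertex and fix its integral variables. The *deficit* of a constraint is the sum of $1-z_{uv}$ over its unfixed variables. Drop a capacity constraint when its deficit is below 2, and a group constraint when its deficit is at most 2. The final loads are then below $U_v+2$, and the final group costs are at most $3\tau$.

Suppose the process stalls with a nonempty set $E$ of fractional variables, involving $a$ clients, and with $b$ capacity and group constraints left. Some group constraint is left, since transportation polytopes are integral. So the deficits sum to more than $2b$. But $|E|\le a+b$ at a vertex, and each variable occurs in at most two of these $b$ constraints. The deficits therefore sum to at most $2(|E|-a)\le2b$, a contradiction. ∎

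## 3 Hardness of fair $k$-clustering

A member of a large group can travel far without much effect on the group's average, while a member of a small group cannot. This lets us build one-way roads in a symmetric metric. We combine them with a reduction from exact cover, which was also the starting point for capacitated $k$-center in [CHK].

**Theorem 3.** For every $\delta\in(0,1)$, capacitated fair $k$-median with uniform capacity 3 is NP-hard to approximate within $m^{1-\delta}$.

*Proof.* Take an instance of Exact Cover by 3-Sets with $N$ elements and triples in total, where the number of elements is divisible by 3. Let $\alpha=N^{\lceil2/\delta\rceil}$, and define
$$x_0=\alpha,\qquad s_j=\lfloor x_j/\alpha\rfloor,\qquad x_{j+1}=x_j+s_j.$$
Let $J$ be the first index with $x_J\ge\alpha^2$. Since $s_j\ge x_j/(2\alpha)$, we have $J=O(\alpha\log\alpha)$.

In the incidence graph of elements and triples, make each edge a segment of length $x_J$. Join one remote point to every element by an edge of length $\alpha^2$, and use shortest-path distances. Place the following groups.

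- Each triple holds a group of 3 clients.
- On the segment from element $e$ to triple $Y$, for each $0\le j<J$, *station* $j$ lies at distance $x_j$ from $e$ and holds a group of $3s_j$ clients.
- Each element $e$ holds one client $u_e$. Its group has $3\alpha-1$ further members, all at the remote point.

Set $k=|X|/3$, so that in every solution each center serves exactly 3 clients.

Suppose an exact cover exists. For each $e$, use the segment leading to its triple in the cover. Send $u_e$ to station 0, and send one client from each station to the next, counting the triple as station $J$. Everyone else stays. Each point receives a multiple of 3 clients and holds enough clients to act as its centers. Every group has average cost at most $1/3$.

Conversely, suppose a solution costs less than $\alpha/3$. Then:

- a client at station $j$ travels less than $\alpha s_j\le x_j$;
- a client at a triple travels less than $\alpha$;
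- every other client travels less than $\alpha^2\le x_J$.

Call a triple together with the stations on its three segments a *region*. A route out of a region passes through an element, and no client of the region can reach one. So each region's clients are served inside it. Remote clients are served at the remote point.

A center at element $e$ could serve only $u_e$, so there is no such center. Hence $u_e$ is served in the region of a triple containing $e$. Each region has a multiple of 3 clients of its own, so it serves either none or all three of its elements. The regions of the second kind form an exact cover.

The gap is $\alpha$. Since $m=O(N\alpha\log\alpha)$, we have $m^{1-\delta}<\alpha$ for large $N$. ∎

## 4 Facility Location

The proof above relies on the limit of $k$ centers. We now remove that limit and let every facility open for free.

**Theorem 4.** Fix $U\ge1$. Consider capacitated fair facility location on integer points of the Euclidean plane, with all capacities equal to $U$, all opening costs zero and all groups of the same size.

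1. Unless P = NP, no polynomial-time algorithm has a constant ratio.
2. Unless NP has quasi-polynomial-time algorithms, no quasi-polynomial-time algorithm has ratio $\log^{2-\delta}n$, for any $\delta>0$.
3. There is an absolute constant $c$ such that, unless 3SAT formulas of size $\nu$ can be decided in time $2^{\nu^{o(1)}}$, no quasi-polynomial-time algorithm has ratio
$$\frac{\log^2 n}{\log\log n\,(\log\log\log n)^c}.$$

**Remark.** The capacitated theorem in [ABV, Section 4.1] states a load bound of $(1+\epsilon)U$ for every $\epsilon>0$. When $\epsilon U<1$ this is a hard capacity, so by part 1 the statement cannot hold in that range unless P = NP. The matching step at the end of that proof rounds loads up, and the bound should be read as $\lceil(1+\epsilon)U\rceil$. For $U\ge1/\epsilon$, this only changes $\epsilon$ by a factor of at most 2.

### 4.1 From paths to assignments in the plane

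A *network* is an undirected series-parallel multigraph $G$ with terminals $s,t$, edge set $E$, and costs $c(e)\in\{0,1\}^D$. For a path $P$, let $c(P)=\sum_{e\in P}c(e)$. Define $\mathrm{val}(G)$ as the minimum of $\|c(P)\|_\infty$ over simple $s$–$t$ paths.

We replace edges by chains of points, a familiar device in geometric reductions [MS]. The difficulty is that a client can jump over part of a chain and spare the groups there. We therefore represent each coordinate by a stretch longer than any affordable jump. Jumps can redistribute the cost of crossing the stretch, but cannot avoid it.

**Lemma 5.** Given a network $G$ and integers $T,U\ge1$, we can construct in time $\mathrm{poly}(|E|,D,T,U)$ an instance as in Theorem 4, with some common group size $\omega$, such that:

- if $\mathrm{val}(G)\le1$, then $\mathrm{Opt}\le1/\omega$;
- if $\mathrm{val}(G)>2T$, then $\mathrm{Opt}>T/\omega$.

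*Proof.* **The drawing.** We build a subgraph of the unit grid with $|E|$ marked horizontal edges, such that contracting the unmarked edges gives $G$. The drawing lies in a box $[0,w]\times[0,b]$ and meets the vertical sides of the box only at $s=(0,0)$ and $t=(w,0)$.

A single edge is drawn as one marked edge. For a series composition, place the two drawings side by side. For a parallel composition, let $w=\max(w_1,w_2)+2$ and translate the drawings by $(1,0)$ and $(1,b_1+1)$. Then add unmarked edges:

- extend both right terminals horizontally to $x=w-1$;
- join heights $0$ and $b_1+1$ vertically at $x=1$ and at $x=w-1$;
- join $(0,0)$ to $(1,0)$, and $(w-1,0)$ to $(w,0)$.

The final box has sides $O(|E|)$. Scale the drawing by $\Lambda=4T(D+2)$. We call the scaled grid edges *segments* and their integer points *sites*. We identify each edge of $G$ with its marked segment, and measure offsets from its left end.

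**The instance.** Each site has one facility and $U$ clients, except that $s$ has $U+1$ clients and $t$ has $U-1$. For $1\le i\le D$ and $0\le r<4T$, the group $X_{i,r}$ consists of the clients at offset $4Ti+r$ on all marked segments $e$ with $c_i(e)=1$. Discard empty groups, and give every remaining client its own group.

Pad all groups to the largest group size $\omega$. Each padding client has its own facility at its own point, more than $T$ away from all other points.

**Completeness.** Lift a path $P$ with $\|c(P)\|_\infty\le1$ to a simple path in the drawing. Send one client from each of its sites other than $t$ to the next site. All capacities are respected. Group $X_{i,r}$ travels a total distance $c_i(P)\le1$, and every other group travels at most 1.

**Soundness.** Suppose every group travels a total distance of at most $T$. Then each client's trip has length at most $T$, so clients at sites are assigned to sites.

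Call a marked segment *covered* if the trips with both ends on it, viewed as closed intervals, cover all real offsets in $(T,\Lambda-T)$. On each other marked segment, delete one uncovered point with a non-integer offset in this range. Such a point exists because the uncovered set is open.

Every trip between sites has both ends in one component of the remaining drawing. If the ends share a segment, this follows from the choice of the deleted points. Otherwise their segments are at distance at most $T<\Lambda$, so they share an endpoint. They meet at $90^\circ$ or $180^\circ$, so both ends of the trip are within $T$ of that endpoint. No deleted point is that close to it.

If the component of $s$ did not contain $t$, it would have more clients than seats. Hence $G$ has an $s$–$t$ path $P$ of covered edges.

Fix $i$ and an edge $e\in P$ with $c_i(e)=1$. The trips on $e$ that meet the open interval $(4Ti+T,\,4Ti+3T)$ have total length at least $2T$. Each starts at an offset in $(4Ti,\,4Ti+4T)$, so it is made by a member of some $X_{i,r}$. These at most $4T$ groups travel at most $4T^2$ in total. Summing over $e$ gives $2T\,c_i(P)\le4T^2$, and so $\mathrm{val}(G)\le2T$. ∎

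### 4.2 Networks with a large gap

In the construction of [CMM], each round of tensoring raises a cost of $Z$ by $\Omega(\sqrt Z)$. We gain a further factor $\sqrt K$ per round by hashing labels into $K$ signed buckets, as in CountSketch [CCF], and including every choice of bucket signs. For logarithmic $K$, the size remains polynomial.

**Lemma 6.** Let $\Sigma$ be a finite set and $K$ a power of two. In time $2^K\mathrm{poly}(|\Sigma|,K)$ we can construct a family $\mathcal F$ of maps $\Sigma\to\{\pm1\}$ such that every $\mu\in\mathbb Z^\Sigma$, with $y=\|\mu\|_1$, satisfies
$$\max_{\phi\in\mathcal F}\langle\phi,\mu\rangle\ge\frac{y}{\sqrt{3(1+y/K)}}.$$
In particular, the maximum is positive if $\mu\ne0$, and is at least $\sqrt{Ky/6}$ if $y\ge K$.

*Proof.* Take standard polynomial-size families of pairwise independent uniform maps $b:\Sigma\to[K]$ and 4-wise independent uniform maps $\chi:\Sigma\to\{\pm1\}$. Let $\mathcal F$ contain $a\mapsto\xi_{b(a)}\chi(a)$ for all $b$, $\chi$ and $\xi\in\{\pm1\}^K$.

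Fix $b$. Let $\mu_j$ be the restriction of $\mu$ to bucket $j$, let $t_j$ be its support size, and put $W_j=\langle\chi,\mu_j\rangle$. The best $\xi$ achieves $\sum_j|W_j|$. Over random $\chi$, we have $\mathbb E W_j^2=\|\mu_j\|_2^2$ and $\mathbb E W_j^4\le3\|\mu_j\|_2^4$. Hölder's inequality gives $\mathbb E|W_j|\ge\|\mu_j\|_2/\sqrt3$, as in Berger's fourth moment method [B]. By Cauchy–Schwarz,
$$\sum_j\|\mu_j\|_2\ge\sum_{a:\,\mu(a)\ne0}|\mu(a)|\,t_{b(a)}^{-1/2}.$$
Since $\mu$ is integral, its support has size at most $y$. So over random $b$, we have $\mathbb E\,t_{b(a)}\le1+y/K$. Jensen's inequality completes the proof. ∎

Consider a constraint satisfaction problem (CSP) with variables $V$, alphabet $\Sigma$ and arity at most $q$. Each constraint is given by its list of satisfying tuples. We assume these lists are nonempty, since otherwise the instance is plainly unsatisfiable. Let $N$ be $|V||\Sigma|$ plus the total number of listed tuples.

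**Lemma 7.** Let $K\ge\log_2N$ be a power of two, and let $h\ge1$ be an integer. In time $2^{O(hK)}$ we can construct a network $G_h$ with the following properties.

1. If the CSP is satisfiable, then $\mathrm{val}(G_h)\le1$.
2. Suppose every assignment satisfies less than a $Z_*^{-q}$ fraction of the constraints. Then $\mathrm{val}(G_h)\ge\min(Z_*,h+1)$. If also $h\ge2qK$, then
$$\mathrm{val}(G_h)\ge\min\left(Z_*,\ \frac{h^2K}{400q}\right).$$

*Proof.* The network $G_1$ is a series of blocks of parallel edges. The block of a variable $x$ has an edge $(x,a)$ for each $a\in\Sigma$. The block of a constraint $C$ has an edge $(C,\sigma)$ for each satisfying tuple $\sigma$.

There is a coordinate $(C,x,\phi)$ for each constraint $C$, variable $x$ of $C$, and $\phi\in\mathcal F$. In this coordinate, $(x,a)$ costs 1 if $\phi(a)=1$, and $(C,\sigma)$ costs 1 if $\phi(\sigma_x)=-1$. All other costs are zero. A path using $(x,a)$ and $(C,\sigma)$ therefore pays
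$$1+\tfrac12\big(\phi(a)-\phi(\sigma_x)\big).\tag{1}$$

Let $G_0$ be one edge of cost 1. Obtain $G_l$ by replacing each edge $e$ of $G_{l-1}$ with a copy of $G_1$, in which edge $e'$ costs $c(e)\otimes c(e')$. Since $G_1$ has $2^{O(K)}$ edges and coordinates, the size bound follows. A satisfying assignment gives a path in $G_1$ that costs 1 in every coordinate. Using it in every copy proves part 1.

For part 2, let $P$ be an $s$–$t$ path in $G_l$. It projects to a path $P'$ in $G_{l-1}$. Choose a coordinate $i$ with $c_i(P')=Z:=\|c(P')\|_\infty$. Inside the $Z$ edges of $P'$ that pay in coordinate $i$, the path $P$ follows $Z$ paths of $G_1$. Denote their choices by $a_x^j$ and $\sigma_C^j$, for $1\le j\le Z$. By (1), the cost of $P$ in coordinate $(i,(C,x,\phi))$ is
$$Z+\tfrac12\langle\phi,\mu_{C,x}\rangle,\qquad\text{where}\quad\mu_{C,x}(a)=|\{j:a_x^j=a\}|-|\{j:(\sigma_C^j)_x=a\}|.$$
Lemma 6 shows that $\|c(P)\|_\infty\ge Z$ in all cases.

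Now assume $1\le Z\le Z_*$, and let $A_x=\{a_x^1,\dots,a_x^Z\}$. Some constraint $C$ has no satisfying tuple whose entries all lie in these lists. Otherwise, independent random choices from the lists would satisfy each constraint with probability at least $Z_*^{-q}$.

For this $C$, some variable $x$ has $(\sigma_C^j)_x\notin A_x$ for at least $Z/q$ indices $j$. The entries of $\mu_{C,x}$ sum to zero, so $\|\mu_{C,x}\|_1\ge2Z/q$. Lemma 6 and integrality give $\|c(P)\|_\infty\ge Z+1$. If also $Z\ge qK$, Lemma 6 gives
$$\|c(P)\|_\infty\ge Z+\tfrac14\sqrt{KZ/q}\ge\left(\sqrt Z+\tfrac1{10}\sqrt{K/q}\right)^2.$$

Apply these bounds to the successive projections of a path in $G_h$ of cost below $Z_*$. The cost starts at 1 and rises by at least 1 in each round. After the first $qK$ rounds, its square root rises by at least $\frac1{10}\sqrt{K/q}$ per round. If $h\ge2qK$, there are at least $h/2$ such rounds. ∎

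### 4.3 Proof of Theorem 4

We use two PCP theorems. Each gives a polynomial-time reduction from 3SAT formulas of size $\nu$ to CSPs, and maps satisfiable formulas to satisfiable CSPs. The *soundness* bounds the fraction of constraints that can be satisfied when the formula is unsatisfiable.

- The PCP theorem with parallel repetition [R] gives arity 2, a constant alphabet, and any desired constant soundness.
- Dinur, Harsha and Kindler [DHK, Theorem 1.4] give arity at most $q=\lceil(\log\log\nu)^{c_1}\rceil$, alphabet size at most $\nu$, and soundness $\nu^{-c_2}$, for constants $c_1,c_2>0$. The constraints can be evaluated in polynomial time.

In each case we apply Lemma 7 and then Lemma 5. An algorithm with ratio at most $T/2$ then decides the formula.

**Part 1.** Given a constant $T$, take $h=2T$ and $Z_*=2T+1$. Use the first PCP with soundness below $Z_*^{-2}$, and take $K=\Theta(\log N)$. The reduction runs in polynomial time.

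For the other parts, use the second PCP. Listing the satisfying tuples gives $N\le\nu^{O(q)}$, so we may take $K=\Theta(q\log\nu)$ and $Z_*=\nu^{c_2/(2q)}$. For any $h$ with $2qK\le h\le Z_*^{1/3}$, we have $h^2K/(400q)\le Z_*$. So we can set $T=\lfloor h^2K/(1000q)\rfloor$. With $R=hK$, the reduction takes time $2^{O(R)}$, and
$$\log n=O(R),\qquad T=\Omega\big(R^2/(qK)\big).$$
A quasi-polynomial-time algorithm takes time $2^{R^{O(1)}}$ on these instances.

**Part 2.** Take $h=(2qK)^C$ for an integer $C>1/\delta$. Then $R=(\log\nu)^{O(1)}$ and $T=\Omega(R^{2-1/C})$.

**Part 3.** Take $h=\lfloor Z_*^{1/3}\rfloor$. Then $\log R=\Theta((\log\nu)/q)$. It follows that $R=\nu^{o(1)}$, that $q=O((\log\log R)^{c_1})$, and that $qK=O(q^3\log R)$. Hence
$$T=\Omega\left(\frac{R^2}{\log R\,(\log\log R)^{3c_1}}\right),$$
and $c=3c_1+1$ suffices. ∎

**Remark.** The triple logarithm comes only from the arity of the PCP. The sliding scale conjecture (see [DHK]) would give constant $q$ with a polynomial alphabet. Taking $h=\lfloor\nu^\eta\rfloor$ for small constants $\eta$ would then exclude every ratio $o(\log^2n/\log\log n)$, unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{\nu^\delta})$.

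### 4.4 A nearly matching algorithm

The algorithm opens facilities greedily, as in capacitated covering [BKP], and tracks the groups with an exponential potential [AAFPW]. It needs a subroutine for augmenting paths. This uses recursive guessing in the style of [CP, MOT], with a local search over the pieces of the path.

Fix $\ell\ge3$, and put
$$B=\lceil\log_2\ell\rceil,\qquad H=\lceil\log_B\ell\rceil,\qquad\lambda=\frac1{4H}.$$
For a collection $P$ of arcs with costs in $[0,1]^m$, and weights $p\in\mathbb Q_{\ge0}^m$, define
$$w_i(P)=\prod_{e\in P}(1+\lambda c_i(e)),\qquad\Psi_p(P)=\sum_ip_i\,(w_i(P)-1).$$
Call a path *light* if $\|c(P)\|_\infty\le1$.

**Lemma 8.** Suppose a digraph with rational costs in $[0,1]^m$ has an $s$–$t$ path of at most $\ell$ arcs, where $\ell$ is polynomially bounded. In quasi-polynomial time we can find an $s$–$t$ path $P$ such that $\Psi_p(P)\le2\lambda\langle p,c(P^*)\rangle$ for every light $s$–$t$ path $P^*$ of at most $\ell$ arcs.

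*Proof.* For $0\le h\le H$, let $A_h=1/(4H-2h)$. We give a level-$h$ procedure whose input is a weight vector $p$ and two vertices joined by a walk of at most $B^h$ arcs. It returns such a walk $P$, with $\Psi_p(P)\le A_h\langle p,c(P^*)\rangle$ for every light path $P^*$ between them of at most $B^h$ arcs. At level 0 we have $A_0=\lambda$, and we return the empty walk or the best arc.

At level $h\ge1$, write $A=A_{h-1}$. Try every sequence $v_0,\dots,v_B$ with the given endpoints in which consecutive vertices are joined by walks $P_j$ of at most $B^{h-1}$ arcs. Start from any such walks, and let $P$ be their concatenation. For each $j$, call level $h-1$ on $(v_{j-1},v_j)$ with weights
$$p^j_i=p_i\prod_{l\ne j}w_i(P_l).$$
If substituting the returned walk for $P_j$ lowers $\Psi:=\Psi_p(P)$ by more than $A\Psi/B$, make the substitution and repeat. Return the best final walk over all sequences.

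Consider a sequence that splits $P^*$ into pieces $P_j^*$ of at most $B^{h-1}$ arcs, possibly empty. Changing $P_j$ changes $\Psi$ by the same amount as $\Psi_{p^j}(P_j)$. So at termination,
$$\Psi_{p^j}(P_j)\le A\langle p^j,c(P^*_j)\rangle+A\Psi/B.$$
For numbers $y_j\ge1$, telescoping gives $\prod_jy_j-1\le\sum_j(y_j-1)\prod_{l\ne j}y_l$. Using this, then $p_i^j\le p_iw_i(P)$, and then the lightness of $P^*$, we get
$$\Psi\le\sum_j\Psi_{p^j}(P_j)\le A\sum_ip_iw_i(P)c_i(P^*)+A\Psi\le A\langle p,c(P^*)\rangle+2A\Psi.$$
Since $A/(1-2A)=A_h$, the induction holds. At the top level $A_H=2\lambda$, and removing cycles does not increase $\Psi$.

Every weight is an input weight times $O(B\ell)$ factors of the form $1+\lambda c_i(e)$. So all values of $\Psi$ have polynomial bit length, and each local search stops after polynomially many steps. The running time is the input size raised to the power $O(BH)$. ∎

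**Theorem 9.** Capacitated fair facility location, with arbitrary opening costs and hard capacities, has a deterministic quasi-polynomial-time algorithm with ratio
$$O\left(\log n+\frac{\log n\,\log m}{\log\log n}\right).$$

*Proof.* A matching computation detects whether $\mathrm{Opt}=0$. Otherwise, by trying powers of two and keeping the best solution found, we may assume we know $\tau\in[\mathrm{Opt},2\,\mathrm{Opt}]$.

Split each location $v$ into $\min(U_v,|X|)$ seats, and put $\hat f_v=f_v/(\tau|X|)$. Pairing $u\in X_i$ with a seat of $v$ costs $d(u,v)/(\tau|X_i|)$ in coordinate $i$ and zero in the others. Discard pairs that cost more than 1. An optimal solution gives a set $S^*$ and a matching $M^*$ of all clients to seats of $S^*$, with
$$\hat f(S^*)+\|c(M^*)\|_\infty\le1.\tag{2}$$

**The algorithm.** We maintain a set of open facilities, a set $F$ of *purchased* pairs, and a matching $M\subseteq F$ into open seats. All start empty. Set $\ell=2n+1$ and $\Phi=\sum_iw_i(F)$.

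An *augmentation* applies Lemma 8, with weights proportional to $w_i(F)$, to the usual residual graph of $M$ on the clients and open seats. Unpurchased pairs have the costs above, and all other arcs are free. We augment $M$ along the returned path and purchase its pairs.

While $r>0$ clients are unmatched, run the following phase.

1. For each $v\in\mathcal L$ and $1\le j\le r$, tentatively open $v$ and perform $j$ augmentations, if they exist.
2. If the trial multiplies $\Phi$ by $1+\psi$, define its *price* as $(\hat f_v+\psi/\lambda)/j$.
3. Keep the trial of least price.

**Some trial has price at most $6/r$.** Let $p_i=w_i(F)/\Phi$ at the start of the phase, so that $\sum_ip_i=1$. The symmetric difference $M\triangle M^*$ contains $r$ disjoint augmenting paths. Let $r_v$ of them end at seats of $v$, let $E_v$ be the set of their $M^*$-pairs, and put $\beta_v=\langle p,c(E_v)\rangle$. By (2), some $v\in S^*$ has $r_v\ge1$ and
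$$\hat f_v+\beta_v\le r_v/r.$$
Augmenting $M$ along these $r_v$ paths gives a matching $M_v\subseteq M\cup E_v$. It uses only seats of $v$ and of facilities already open.

Consider the trial with this $v$ and $j=\lceil r_v/2\rceil$. Before any one of its augmentations, let $M'$ be the current matching. Let $p'\ge p$ be the current weights divided by the value of $\Phi$ at the start of the phase, and put $\psi'=\sum_i(p_i'-p_i)$.

We have $|M_v|-|M'|\ge r_v-j+1\ge j$, so $M'\triangle M_v$ contains $j$ disjoint augmenting paths for $M'$. Their unpurchased pairs lie in $E_v$, so they are all light. One of them, $P^*$, satisfies
$$\langle p',c(P^*)\rangle\le\frac{\langle p',c(E_v)\rangle}{j}\le\frac{\beta_v+\psi'}{j}.$$
By Lemma 8, the augmentation multiplies $\beta_v+\psi'$ by at most $1+2\lambda/j$. After $j$ augmentations, $\psi\le(e^{2\lambda}-1)\beta_v\le3\lambda\beta_v$, since $\lambda\le1/4$. The price is at most $3(\hat f_v+\beta_v)/j\le6/r$.

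**Total cost.** Each phase lowers $r$ by $j$. With $\rho=1+\ln n$, summing over the kept trials gives
$$\sum(\hat f_v+\psi/\lambda)\le6\sum j/r\le6\rho.$$
So the normalized opening cost is at most $6\rho$, and the final potential is at most $me^{6\lambda\rho}$. Since $1+x\ge2^x$ on $[0,1]$, we have $w_i(F)\ge2^{\lambda c_i(F)}$. Therefore
$$c_i(M)\le c_i(F)\le4H\log_2m+9\rho\qquad\text{for every group }i.$$
As $H=O(\log n/\log\log n)$, the theorem follows. ∎

## 5 Conclusion

The capacity slack in fair facility location is necessary for a constant-factor approximation, even in the plane. Without it, the quasi-polynomial-time threshold is $\log^2n/\log\log n$ up to triple-logarithmic factors, under the assumption in Theorem 4(3). Our algorithm does not run in polynomial time, and we have not determined the best polynomial-time ratio. Our construction also uses the second dimension to keep roads apart, so it does not settle the problem on a line.
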